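# A SHORT PROOF OF WATANABE'S ALMOST SURE CONVERGENCE THEOREM FOR LINEAR STOCHASTIC APPROXIMATION WITH DEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

The subject of this paper is the theorem of M. Watanabe ([11]) on the almost sure convergence of a Robbins–Monro procedure driven by dependent observations. We give a short, self-contained proof of it.

The method of H. Robbins and S. Monro ([10]) locates the zero of an unknown mean function by successive small corrections. In learning problems the corrections are computed from a given sequence $Y_1,Y_2,\dots$, and the procedure reads

$$X_n=X_{n-1}-a_n\Phi_n(X_{n-1},Y_n).$$

When the $Y_n$ are dependent, a correction need not be conditionally unbiased, so the usual martingale argument is not directly available.

Watanabe treated the case $\Phi_n(x,y)=(x-\theta_n)A_n(y)+\Gamma_n(y)$. He proved that $X_n-\theta_n\to0$ a.s. when the means of the $A_n(Y_n)$ are uniformly positive definite, the means of the $\Gamma_n(Y_n)$ tend to zero and $\theta_n$ moves slowly, under the gain, moment, positivity and mixing conditions recalled in Section 3. His proof uses five lemmas, among them a quoted strong law for mixing sequences. It also needs an a priori bound on the growth of $X_n-\theta_n$, two summations by parts, and repeated use of Kronecker's lemma.

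Dependent observations have also been studied in [2], [5], [6] and [12]. Among later results, Kouritzin and Sadeghi ([8]) deduce convergence from laws of large numbers for the coefficients, for gains $n^{-\chi}$ and symmetric positive semidefinite matrices whose averages converge. Qian, Xie, Liu and Zhang ([9]) treat geometrically mixing Markov noise under a uniform Lipschitz condition. These two results do not cover the setting of [11], in which the matrices may be unbounded and nonsymmetric and their means need not converge.

Our proof looks at the procedure at the times $1,4,9,\dots$. Between consecutive squares, the random steps can be replaced by a single deterministic mean step, and the errors so committed, relative to one plus the size of the current error, are *absolutely summable* a.s. One scalar inequality then gives stability and convergence together. No strong law, maximal inequality, martingale theorem, summation by parts or a priori growth bound is used. Three assumptions of [11], namely (A3), (B3) and (C1), turn out to be unnecessary, and the range of its exponent $\delta$ widens from $0<\delta\le1/7$ to $0<\delta<1/3$.

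The devices themselves are old. Passing to squares is Rajchman's method for the strong law of uncorrelated variables ([3], Section 5.1). As far as I recall, blocks of increasing length already occur in Albert and Gardner ([1]) and Farden ([6]). Blocks whose total gain tends to zero are the main tool of [9]. The splitting of a block product into a linear term and a remainder is used, for example, by Durmus et al. ([4]). The contribution here is the observation that, under Watanabe's hypotheses, square blocks make all these errors summable by one second moment estimate. I know of no simpler proof of his theorem, although I have not been able to examine the proofs in [1], [2], [5], [6] and [12].

There are three further sections. Section 2 sets up the problem and proves two elementary lemmas, Section 3 proves the theorem, and Section 4 returns to the two applications of [11].

## 2. Formulation and Preliminaries

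Vectors are rows. For vectors and matrices alike, $\|\cdot\|$ is the Euclidean norm of the array of entries, so that $\|AB\|\le\|A\|\,\|B\|$. On $N\times N$ matrices it is equivalent to the operator norm used in [11], so the choice does not affect the assumptions below.

Let $Y_1,Y_2,\dots$ be $R^M$-valued random vectors on a probability space $(\Omega,\mathcal A,P)$, and let $\Phi_n:R^N\times R^M\to R^N$ be Borel maps.

**PROBLEM.** From the observed values of $\Phi_n(\cdot,Y_n)$, approximate for large $n$ the solution $x$ of $\mathrm E[\Phi_n(x,Y_n)]=\mathbf 0$.

**PROCEDURE.** Given positive numbers $a_n$ and any $X_0\in R^N$, put

$$X_n=X_{n-1}-a_n\Phi_n(X_{n-1},Y_n),\qquad n\ge1.\tag{2.1}$$

As in [11], let $\mathcal A_n=\sigma(Y_n)$ and

$$\phi(\mathcal A',\mathcal A'')=\sup_{G\in\mathcal A''}\operatorname*{ess\,sup}|P(G\mid\mathcal A')-P(G)|,\qquad \rho_n=\sup_{m\ge1}\phi(\mathcal A_m,\mathcal A_{m+n}).\tag{2.2}$$

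The first lemma is the usual consequence of Ibragimov's covariance inequality ([7]), whose standard proof is included.

**LEMMA 2.1.** *Suppose that $K=1+4\sum_n\rho_n^{1/2}$ is finite. Let each $\xi_k$ be an $\mathcal A_k$-measurable, square integrable random element of a fixed Euclidean space. Then, for every finite set $J$ of indices,*

$$\mathrm E\Big\|\sum_{k\in J}(\xi_k-\mathrm E\xi_k)\Big\|^2\le K\sum_{k\in J}\mathrm E\|\xi_k\|^2 .$$

**PROOF.** Put $c_{kl}=\mathrm E\langle\xi_k-\mathrm E\xi_k,\ \xi_l-\mathrm E\xi_l\rangle$. Since $c_{kk}\le\mathrm E\|\xi_k\|^2$, the lemma follows by summation from

$$|c_{kl}|\le\rho_{l-k}^{1/2}\big(\mathrm E\|\xi_k\|^2+\mathrm E\|\xi_l\|^2\big),\qquad k<l.\tag{2.3}$$

To prove (2.3) we may assume, by approximation in $L^2$, that $\xi_k=u_i$ on $F_i$ and $\xi_l=u'_m$ on $G_m$, for finite partitions $\{F_i\}\subset\mathcal A_k$ and $\{G_m\}\subset\mathcal A_l$. Put $d_{im}=P(F_i\cap G_m)-P(F_i)P(G_m)$. Clearly $\sum_i|d_{im}|\le2P(G_m)$. Apply (2.2) to the union of the $G_m$ with $d_{im}>0$, and to its complement, and integrate over $F_i$. This gives $\sum_m|d_{im}|\le2\rho_{l-k}P(F_i)$. By the Schwarz inequality,

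$$|c_{kl}|=\Big|\sum_{i,m}d_{im}\langle u_i,u'_m\rangle\Big|\le\big(2\rho_{l-k}\mathrm E\|\xi_k\|^2\big)^{1/2}\big(2\,\mathrm E\|\xi_l\|^2\big)^{1/2},$$

which implies (2.3). ∎

The second lemma is a familiar type of statement about numerical recursions (compare Lemma 2.2 of [11]).

**LEMMA 2.2.** *Let $r_j,h_j,\eta_j,\varepsilon_j$ be non-negative numbers with $\sum h_j=\infty$, $\eta_j\to0$ and $\sum\varepsilon_j<\infty$. Suppose that, for all large $j$,*

$$h_j\le1\quad\text{and}\quad r_{j+1}\le(1-h_j)r_j+h_j\eta_j+\varepsilon_j(1+r_j).\tag{2.4}$$

*Then $r_j\to0$.*

**PROOF.** Fix $0<\eta\le1$ and put $w_j=\max(r_j-\eta,0)$. For large $j$, inserting $r_j\le\eta+w_j$ and $\eta_j\le\eta$ in (2.4) gives

$$w_{j+1}\le(1-h_j+\varepsilon_j)w_j+2\varepsilon_j\le e^{\varepsilon_j-h_j}w_j+2\varepsilon_j .$$

Hence, with $L=\exp\sum_j\varepsilon_j$, for large $m$ and all $n>m$,

$$w_n\le Lw_m\exp\Big(-\sum_{j=m}^{n-1}h_j\Big)+2L\sum_{j\ge m}\varepsilon_j .$$

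Letting $n\to\infty$ and then $m\to\infty$, we get $w_n\to0$. Thus $\limsup r_j\le\eta$, and $\eta$ was arbitrary. ∎

## 3. Main result

Fix a number $\delta$ with $0<\delta<1/3$. The labels below are those of [11].

**ASSUMPTIONS.**

(A1) The sequence $a_n>0$ is non-increasing, and $\sum a_n=\infty$.

(A2) $\sum a_n^{1+\delta}<\infty$.

(B1) $\Phi_n(x,y)=(x-\theta_n)A_n(y)+\Gamma_n(y)$, where $\theta_n\in R^N$ is non-random and $A_n$, $\Gamma_n$ are Borel maps into the $N\times N$ matrices and into $R^N$, respectively.

(B2) $\sum a_n^{1+\delta}\,\mathrm E\|A_n(Y_n)\|^2<\infty$.

(B4) For some $\alpha_0>0$, $\ \langle x\,\mathrm E[A_n(Y_n)],x\rangle\ge\alpha_0\|x\|^2$ for all $x$ and $n$.

(B5) $\mathrm E[\Gamma_n(Y_n)]\to\mathbf 0$.

(B6) $\sum a_n^{1+\delta}\,\mathrm E\|\Gamma_n(Y_n)-\mathrm E[\Gamma_n(Y_n)]\|^2<\infty$.

(B7) $a_{n+1}^{-1}\|\theta_{n+1}-\theta_n\|\to0$.

(C2) $\sum\rho_n^{1/2}<\infty$.

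**REMARK.** The theorem of [11] assumes all of these, together with $\delta\le1/7$ and the following three conditions.

(A3) $\sup_n a_n^\delta(a_{n+1}^{-1}-a_n^{-1})<\infty$.

(B3) $\inf_{\|x\|=1}\langle xA_n(Y_n),x\rangle\ge0$ a.s. for every $n$.

(C1) $\limsup_n\phi\big(\bigvee_{i\le n}\mathcal A_i,\ \bigvee_{i\ge n+n_0}\mathcal A_i\big)<1$ for some $n_0$.

It is therefore contained in the next statement.

**THEOREM.** *Let $0<\delta<1/3$, and assume* (A1), (A2), (B1), (B2), (B4) *to* (B7) *and* (C2). *Then the procedure* (2.1) *satisfies*

$$\lim_{n\to\infty}\|X_n-\theta_n\|=0\qquad a.s.$$

**PROOF.** Write $A_n,\Gamma_n$ for $A_n(Y_n),\Gamma_n(Y_n)$, and put

$$x_n=X_{n-1}-\theta_n,\qquad g_n=\Gamma_n+a_n^{-1}(\theta_{n+1}-\theta_n).$$

By (A1), (B5) and (B7), we have $\mathrm Eg_n\to\mathbf 0$ and $\theta_{n+1}-\theta_n\to\mathbf 0$. As $X_n-\theta_n=x_{n+1}+(\theta_{n+1}-\theta_n)$, it suffices to show that $x_n\to\mathbf 0$ a.s.

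The procedure becomes $x_{n+1}=x_n-a_n(x_nA_n+g_n)$. With $z_n=(x_n,1)\in R^{N+1}$, this is

$$z_{n+1}=z_n(I-Q_n),\qquad Q_n=a_n\begin{pmatrix}A_n&0\\ g_n&0\end{pmatrix}.\tag{3.1}$$

For $j\ge1$ let $J_j=\{k:\ j^2\le k<(j+1)^2\}$, and define

$$S_j=\sum_{k\in J_j}Q_k,\qquad s_j=\sum_{k\in J_j}\|Q_k\|,\qquad \varepsilon_j=s_j^2+\|\mathrm ES_j\|^2+\|S_j-\mathrm ES_j\|,$$

$$r_j=\|x_{j^2}\|,\qquad h_j=\alpha_0\sum_{k\in J_j}a_k,\qquad \eta_j=\alpha_0^{-1}\max_{k\in J_j}\|\mathrm Eg_k\| .$$

Then $\sum h_j=\infty$ and $\eta_j\to0$. We prove three claims.

(I) $\sum\varepsilon_j<\infty$ a.s.

(II) Whenever $\varepsilon_j\le1$, both inequalities in (2.4) hold.

(III) $\|x_n\|\le r_j+(e^{s_j}-1)(1+r_j)$ for $n\in J_j$.

These give the theorem. Indeed, (I), (II) and Lemma 2.2 show that $r_j\to0$ a.s. By (I) also $s_j\to0$ a.s., so (III) yields $x_n\to\mathbf 0$ a.s.

**PROOF OF (I).** We have

$$\mathrm E\|Q_n\|^2=a_n^2\big(\mathrm E\|A_n\|^2+\mathrm E\|\Gamma_n-\mathrm E\Gamma_n\|^2+\|\mathrm Eg_n\|^2\big),$$

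so $\sum a_n^{\delta-1}\mathrm E\|Q_n\|^2<\infty$ by (B2), (B6) and (A2). Put $p=2(1-\delta)/(1+\delta)$, and note that $p>1$ because $\delta<1/3$. The numbers $na_n^{1+\delta}\le\sum_{k\le n}a_k^{1+\delta}$ are bounded, so $n^{p/2}=O(a_n^{\delta-1})$. Since $j^p\le k^{p/2}$ for $k\in J_j$, it follows that

$$\sum_j j^pv_j<\infty,\qquad\text{where}\quad v_j=\sum_{k\in J_j}\mathrm E\|Q_k\|^2.\tag{3.2}$$

The block $J_j$ has $2j+1\le3j^p$ elements. The Schwarz inequality and Lemma 2.1 therefore give

$$\|\mathrm ES_j\|^2\le\mathrm Es_j^2\le3j^pv_j,\qquad \mathrm E\|S_j-\mathrm ES_j\|\le(Kv_j)^{1/2}\le j^pv_j+Kj^{-p}.$$

Thus $\mathrm E\sum\varepsilon_j\le\sum(7j^pv_j+Kj^{-p})<\infty$, which proves (I).

**PROOF OF (II) AND (III).** By (3.1),

$$z_n=z_{j^2}(I-Q_{j^2})(I-Q_{j^2+1})\cdots(I-Q_{n-1}),\qquad j^2\le n\le(j+1)^2 .$$

Multiply out the product. For each $m\ge1$, its terms of degree $m$ in the $Q_k$ have total norm at most $s_j^m/m!$. As $\|z_{j^2}\|\le1+r_j$, we get $\|z_n-z_{j^2}\|\le(e^{s_j}-1)(1+r_j)$, and (III) follows.

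Now let $\varepsilon_j\le1$, so that $s_j\le1$. The product over the whole block equals $I-S_j+R_j$, with $\|R_j\|\le e^{s_j}-1-s_j\le s_j^2$. Hence

$$\big\|z_{(j+1)^2}-z_{j^2}(I-\mathrm ES_j)\big\|\le\big(s_j^2+\|S_j-\mathrm ES_j\|\big)(1+r_j).\tag{3.3}$$

Put $x=x_{j^2}$ and $H=\sum_{k\in J_j}a_k\mathrm EA_k$. The first $N$ coordinates of $z_{j^2}(I-\mathrm ES_j)$ form the vector

$$x-xH-\sum_{k\in J_j}a_k\mathrm Eg_k,\tag{3.4}$$

in which the last sum has norm at most $h_j\eta_j$. By (B4), $\langle uH,u\rangle\ge h_j\|u\|^2$ for all $u\in R^N$. In particular $h_j\le\|H\|\le\|\mathrm ES_j\|\le1$. Using $\sqrt t\le(1+t)/2$, we also obtain

$$\|x-xH\|\le\big(1-2h_j+\|H\|^2\big)^{1/2}r_j\le\big(1-h_j+\|\mathrm ES_j\|^2\big)r_j.\tag{3.5}$$

Together, (3.3), (3.4) and (3.5) give $r_{j+1}\le(1-h_j)r_j+h_j\eta_j+\varepsilon_j(1+r_j)$. This proves (II), and with it the theorem. ∎

**REMARKS.** (1) The choice of squares balances the two errors in (3.3). Blocks must be short enough for the quadratic errors $s_j^2$ to be summable, and few enough for the fluctuations $\|S_j-\mathrm ES_j\|$ to be summable. For $\delta=1/7$ one has $p=3/2$, so both requirements are met with room to spare.

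(2) Without (C1), the dependence assumption concerns only pairs of observations. For example, let $U,V$ be independent and uniform on $[0,1)$, and let $Y_n=nU+V \bmod 1$. These variables are pairwise independent, so $\rho_n=0$ and (C2) holds. But $Y_1$ and $Y_2$ determine the whole sequence, so (C1) fails.

## 4. Applications

In both applications we take $a_n=1/n$ and $\delta=1/7$, so that (A1) and (A2) hold. The initial vector $C_0$ is arbitrary.

**I. Learning a discriminant function.** Let $Y_n=(Z_n,d_n)$ consist of a pattern $Z_n$ in a Borel set $S\subset R^{M-1}$ and a label $d_n=\pm1$. Let $p_\pm^{(n)}$ be the probabilities of the two labels and $f_\pm^{(n)}$ the corresponding pattern densities. Suppose that the optimal discriminant function $D^{(n)}=p_+^{(n)}f_+^{(n)}-p_-^{(n)}f_-^{(n)}$ belongs to $L^2(S)$.

Let $\varphi=(\varphi_1,\dots,\varphi_N)$ be an orthonormal system in $L^2(S)$. The projection of $D^{(n)}$ on its span has coefficient vector $c^{(n)}=\mathrm E[d_n\varphi(Z_n)]$, which is estimated by

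$$C_n=C_{n-1}-n^{-1}\{C_{n-1}-d_n\varphi(Z_n)\}.$$

The following is Theorem 4.1 of [11] with the hypothesis (C1) removed.

**THEOREM 4.1.** *Suppose that $\sup_n\mathrm E\|\varphi(Z_n)\|^2<\infty$, that $n\|D^{(n+1)}-D^{(n)}\|_{L^2(S)}\to0$, and that* (C2) *holds. Then $\|C_n-c^{(n)}\|\to0$ a.s.*

**PROOF.** Take $\theta_n=c^{(n)}$, $A_n=I$ and $\Gamma_n=c^{(n)}-d_n\varphi(Z_n)$. The $\Gamma_n$ are centred and bounded in $L^2$, and Bessel's inequality gives (B7). The remaining assumptions are immediate. ∎

**II. Fitting an unknown function.** Let the inputs $Y_n$ be identically distributed, and let the outputs be $f(Y_n)$ for an unknown real Borel function $f$. Given Borel maps $\varphi,\psi:R^M\to R^N$, put $A(y)=\varphi(y)^{\mathrm T}\psi(y)$ and $b(y)=f(y)\psi(y)$, and consider

$$C_n=C_{n-1}-n^{-1}\{\langle C_{n-1},\varphi(Y_n)\rangle-f(Y_n)\}\,\psi(Y_n).$$

**THEOREM 4.2.** *Suppose that $A(Y_1)$ and $b(Y_1)$ are square integrable, that $\langle x\,\mathrm E[A(Y_1)],x\rangle>0$ for $x\ne\mathbf 0$, and that* (C2) *holds. Then*

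$$C_n\to c^*=\mathrm E[b(Y_1)]\,\big(\mathrm E[A(Y_1)]\big)^{-1}\qquad a.s.$$

**PROOF.** The positivity hypothesis makes $\mathrm E[A(Y_1)]$ invertible and, by compactness of the unit sphere, gives (B4). Take $\theta_n=c^*$, $A_n=A$ and $\Gamma_n=c^*A-b$. Then $\mathrm E[\Gamma_n(Y_n)]=\mathbf 0$, and the second moments in (B2) and (B6) are finite and independent of $n$. So the theorem of Section 3 applies. ∎

**REMARK.** The choice $\psi=\varphi$ gives the least squares procedure of Theorem 4.2 of [11], again without (C1). For general $\psi$ one has $\langle xA(y),x\rangle=\langle x,\varphi(y)\rangle\langle x,\psi(y)\rangle$. This takes negative values whenever $\varphi(y)$ and $\psi(y)$ are linearly independent, so here the removal of (B3) is needed as well.
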